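\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\V{\mathcal{V}}
\def\ox{\bar{x}}
\def\ou{\bar{u}}
\def\ov{\bar{v}}
\def\la{\langle}
\def\ra{\rangle}
\def\e{\varepsilon}
\def\ph{\varphi}
\def\co{\operatorname{co}}

\begin{document}
\begin{center}
{\bf EXACT PENALIZATION AND OPTIMAL CONTROL\\ OF NONSMOOTH POLYHEDRAL SWEEPING PROCESSES}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} This paper gives a short proof of the necessary optimality conditions of Mordukhovich and Nguyen for a sweeping process over a fixed convex polyhedron, with a Lipschitzian terminal cost and perturbation, a compact control set, and a free right endpoint. The normal cone is neither discretized nor regularized. An elementary error bound shows that a local minimizer also solves an exactly penalized control problem for an ordinary differential equation, and Ekeland's principle then yields the conditions. They come out in normal form and need neither a constraint qualification nor bounded variation of the optimal control. Two auxiliary clauses of the original statement, on uniqueness of the primal coefficients and on local maximization, are false as printed. We give counterexamples and prove both clauses in corrected form.\par}

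\section{Introduction and Overview}\label{intro}

Moreau's sweeping process \cite{moreau} describes a point that is kept inside a convex set $C$ by a reaction from the normal cone
\begin{equation}\label{NC}
N(x;C):=\big\{\zeta\in\R^n\;\big|\;\la\zeta,y-x\ra\le0\ \text{ for all }\ y\in C\big\}\ \text{ if }\ x\in C,\qquad N(x;C):=\emptyset\ \text{ otherwise}.
\end{equation}
Since this cone is unbounded and discontinuous in $x$, the classical necessary conditions of optimal control do not apply to it directly. We consider the following problem $(P)$: minimize $\ph(x(T))$ over the {\em feasible pairs} $(x,u)\in W^{1,2}([0,T];\R^n)\times L^2([0,T];\R^d)$, which are those satisfying
\begin{equation}\label{SP}
-\dot x(t)\in N\big(x(t);C\big)+g\big(x(t),u(t)\big),\quad u(t)\in U\quad\text{a.e. on }[0,T],\qquad x(0)=x_0\in C.
\end{equation}
Here $C$ is the polyhedron
\begin{equation*}
C:=\big\{x\in\R^n\;\big|\;h_j(x)\le0,\ j=1,\ldots,s\big\}\quad\text{with}\quad h_j(x):=\la x^j_*,x\ra-c_j.
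\end{equation*}
For $x\in C$, the cone $N(x;C)$ is generated by the vectors $x^j_*$ with $j\in I(x):=\{j\mid h_j(x)=0\}$.

Necessary conditions for $(P)$ with merely Lipschitzian $g$ and $\ph$ form the main theorem of Mordukhovich and Nguyen \cite[Theorem~6.1]{mn}. Their proof uses {\em discrete approximations}. It relies on the convergence theorems of \cite{cmn}, on coderivative calculus, and on the second-order subdifferential of the indicator function of $C$. It ends with a passage to the limit in which the normalized multipliers must be shown not to vanish. A recent development of this method is \cite{cmnp}.

A second method replaces the normal cone by a {\em steep penalty term in the dynamics} \cite{ac,bk,pfs}. It handles curved and moving sets and endpoint constraints, which we do not consider, and it gives normal multipliers when the right endpoint is free. Its versions for sets with corners in \cite{bbr,cz,pfs2,nz} assume a form of diagonal dominance for the Gram matrix of the active gradients, so they do not cover general polyhedra. Closest in spirit to the present paper are the {\em exact penalization} of Hermosilla and Palladino \cite{hp}, which leads to a maximum principle for strong local minimizers with a nonstandard nontriviality condition, and the reformulation of sweeping problems as state-constrained ones by Khalil and Pereira \cite{kp}.

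Our proof runs as follows. We regard the coefficients of the vectors $x^j_*$ in the reaction as additional controls, and we allow the $j$th of them to be positive only at the times when the {\em optimal} trajectory lies on the $j$th face. With these times frozen, the complementarity between state and reaction becomes a system of linear constraints on the state. The main point is Theorem~\ref{error}: an arc that violates these constraints by at most $r$ lies within $Kr$ of a true sweeping trajectory. Monotonicity of the normal cone alone would give only the order $\sqrt r$. The linear rate makes the violation an exact penalty, and what remains is a free-endpoint problem for an ordinary differential equation. The penalty constant bounds the adjoint measures in advance, so the cost multiplier is $1$ and no nontriviality argument is needed.

The ingredients have a history. The error bound is a variant of the Lipschitz continuity, in the uniform norm, of polyhedral play operators and Skorokhod maps \cite{di,kpok,kv}. The function in Lemma~\ref{W} is adapted from the Lyapunov function, attributed to V.~Lovicar, that serves this purpose in \cite{kr}. The treatment of the penalized problem combines the arguments of Ekeland \cite{ek} with mollification as in Warga \cite{wa}, and Euler-Lagrange inclusions with a joint subdifferential in $(x,u)$ were studied for ordinary control systems in \cite{pv}. Our contribution is the reduction that links these ideas. All these steps are proved below. Beyond real analysis we quote only the existence of solutions to \eqref{SP}, Ekeland's principle, and three textbook properties of first-order subgradients.

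Section~\ref{assump} introduces the minimizers and the assumptions, and Section~\ref{tools} lists the variational tools. Section~\ref{penalty} proves the error bound. Section~\ref{optim} derives the optimality conditions and deduces \cite[Theorem~6.1]{mn} clause by clause. Two of these clauses need a correction, as the examples of Section~\ref{examples} show.

\section{Local Minimizers and Standing Assumptions}\label{assump}

A {\em control} is a measurable function $u\colon[0,T]\to U$. The following notions are those of \cite{mn}.

\begin{definition}[\bf local minimizers]\label{ilm}
A feasible pair $(\ox,\ou)$ is a $W^{1,2}\times L^2$-{\sc local minimizer} for $(P)$ if, for some $\e>0$, the inequality $\ph(\ox(T))\le\ph(x(T))$ holds for all feasible pairs $(x,u)$ with
\begin{equation}\label{local}
\|\dot x-\dot{\ox}\|^2_{L^2}+\|u-\ou\|^2_{L^2}<\e.
\end{equation}
It is a {\sc relaxed} $W^{1,2}\times L^2$-{\sc local minimizer} if this inequality holds for all pairs $(x,u)$ that satisfy \eqref{local} and have the following properties: $u(t)\in\co U$ and $-\dot x(t)\in N(x(t);C)+\co g(x(t),U)$ a.e., and there are feasible pairs $(x_m,u_m)$ with piecewise constant $u_m$ such that $x_m\to x$ in $W^{1,2}$ and convex combinations of the $u_m$ tend to $u$ in $L^2$.
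\end{definition}

Throughout, $(\ox,\ou)$ is a minimizer of either kind, and our {\em standing assumptions} are these.\\[1ex]
{\bf(H1)} The function $\ph$ is Lipschitzian on a neighborhood of $\ox(T)$.\\
{\bf(H2)} The set $U\subset\R^d$ is nonempty and compact.\\
{\bf(H3)} The mapping $g$ is Lipschitzian on a neighborhood of $\ox([0,T])\times U$.\\[1ex]
They are among the assumptions of \cite{mn}, where the Lipschitz property of $g$ is likewise used on full neighborhoods of the points $(x,u)$. That paper also requires a growth condition on $g$, the positive linear independence of $\{x^j_*\mid j\in I(\ox(t))\}$ for all $t$ (PLICQ), and that $\ou$ be right continuous and of bounded variation. Of these we use only right continuity, and only for the assertion on right derivatives in Corollary~\ref{MN}.

Multiply $g$ and $\ph$ by smooth cutoff functions that equal $1$ near $\ox([0,T])\times U$ and near $\ox(T)$, respectively. This does not affect the conditions to be proved. From now on, $g$ and $\ph$ thus have compact support and a global Lipschitz constant $L>0$, while Definition~\ref{ilm} still refers to the original data.

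If $f(t,x)$ is bounded, measurable in $t$, and Lipschitzian in $x$ uniformly in $t$, then the inclusion $-\dot x\in N(x;C)+f(t,x)$ with $x(0)=x_0$ has exactly one absolutely continuous solution \cite[Theorem~1]{et}. Hence each control $u$ generates a unique trajectory $x_u$ of \eqref{SP}.

\begin{proposition}[\bf localization in terms of controls]\label{cont}
The velocities $\dot x_u$ are uniformly bounded, and the mapping $u\mapsto x_u$ is continuous from the set of controls with the $L^1$ metric into $W^{1,2}$. Moreover, there is $\delta>0$ such that
\begin{equation}\label{min}
\ph\big(\ox(T)\big)\le\ph\big(x_u(T)\big)\quad\text{for all controls $u$ with }\ \|u-\ou\|_{L^1}\le\delta.
\end{equation}
\end{proposition}

\begin{proof}[\bf Proof]
If $\zeta\in N(x_u(t);C)$, then $\tau\mapsto\la\zeta,x_u(\tau)\ra$ is maximal at $\tau=t$. So the reaction is orthogonal to the velocity a.e., that is,
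\begin{equation}\label{energy}
\|\dot x_u\|^2=-\la g(x_u,u),\dot x_u\ra\quad\text{a.e.}
\end{equation}
In particular, $\|\dot x_u\|\le\max\|g\|$. Let $u_k\to u$ in $L^1$, and hence in $L^2$ by (H2). Monotonicity of the normal cone gives
\begin{equation*}
\frac12\frac{d}{dt}\|x_{u_k}-x_u\|^2\le L\big(\|x_{u_k}-x_u\|+\|u_k-u\|\big)\|x_{u_k}-x_u\|,
\end{equation*}
so $x_{u_k}\to x_u$ uniformly by Gronwall's lemma. The velocities then converge weakly in $L^2$. By \eqref{energy} their $L^2$ norms converge too, and so the convergence is strong.

Choose $\delta$ so small that, for $\|u-\ou\|_{L^1}\le2\delta$, the pair $(x_u,u)$ satisfies \eqref{local} and is unaffected by the cutoffs. This gives \eqref{min} for a local minimizer. Every control $u$ with $\|u-\ou\|_{L^1}\le\delta$ is an $L^2$ limit of piecewise constant controls $u_m$ with $\|u_m-\ou\|_{L^1}\le2\delta$, and then $x_{u_m}\to x_u$ in $W^{1,2}$. Thus $(x_u,u)$ is also a competitor for a relaxed minimizer, and \eqref{min} holds in that case as well.
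\end{proof}

Put $A\xi:=\sum_{j=1}^s\xi^jx^j_*$ for $\xi\in\R^s$. Consider the closed {\em contact sets}
\begin{equation*}
E_j:=\big\{t\in[0,T]\;\big|\;h_j(\ox(t))=0\big\},\quad j=1,\ldots,s,
\end{equation*}
and let $\chi_j$ be the characteristic function of $E_j$. We fix any function $\eta\in L^2([0,T];\R^s_+)$ such that
\begin{equation}\label{primal}
-\dot{\ox}(t)=A\eta(t)+g\big(\ox(t),\ou(t)\big),\qquad\eta^j(t)=0\ \text{ if }\ t\notin E_j,
\end{equation}
for a.e.\ $t$. Such functions exist. By Carath\'eodory's theorem, the bounded vector $-\dot{\ox}(t)-g(\ox(t),\ou(t))$ is a nonnegative combination of linearly independent vectors $x^j_*$ with $j\in I(\ox(t))$. Taking the first suitable index set in a fixed ordering makes the coefficients measurable and bounded.

\section{Preliminaries from Variational Analysis}\label{tools}

For a closed set $\Omega$, the {\em limiting normal cone} $N(w;\Omega)$ at $w\in\Omega$ consists of all limits of vectors $\alpha_i(w_i-\pi_i)$, where $\alpha_i\ge0$, $w_i\to w$, and $\pi_i$ is a point of $\Omega$ nearest to $w_i$. It agrees with \eqref{NC} for convex sets. The {\em limiting subdifferential} of a locally Lipschitzian function $f$ is
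\begin{equation*}
\partial f(w):=\big\{\zeta\;\big|\;(\zeta,-1)\in N\big((w,f(w));\operatorname{epi}f\big)\big\},
\end{equation*}
and it equals $\{\nabla f(w)\}$ when $f$ is of class $\mathcal C^1$. Let $\B$ be the closed unit ball. We need the following facts about locally Lipschitzian functions and closed sets in finite dimensions; see \cite{rw}.\\[1ex]
{\bf(G1)} The mappings $\partial f$ and $N(\cdot\,;\Omega)$ have closed graphs, and $\partial f(w)\subset L\B$ if $f$ is $L$-Lipschitzian.\\
{\bf(G2)} If $w$ minimizes $f_1+f_2$ over $\Omega$, then $0\in\partial f_1(w)+\partial f_2(w)+N(w;\Omega)$.\\
{\bf(G3)} The compact set $\co\partial f(w)$ contains every limit of gradients $\nabla f(w_i)$ taken at points of differentiability $w_i\to w$.\\[1ex]
We use {\em Ekeland's principle} \cite{ek} in this form: if $F$ is continuous on a complete metric space and $F(\ov)\le\inf F+\e^2$ with $\e>0$, then some point $v_*$ with $\operatorname{dist}(v_*,\ov)\le\e$ minimizes $F+\e\operatorname{dist}(\cdot,v_*)$. The last tool is a standard remark on weak limits.

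\begin{lemma}[\bf weak limits and cluster points]\label{cluster}
If uniformly bounded functions $f_k$ converge weakly to $f$ in $L^2([0,T];\R^m)$, then for a.e.\ $t$ the vector $f(t)$ is a convex combination of cluster points of $\{f_k(t)\}$.
\end{lemma}

\begin{proof}[\bf Proof]
Fatou's lemma, applied on every measurable subset of $[0,T]$, shows that for a.e.\ $t$ we have $\la e,f(t)\ra\le\limsup_k\la e,f_k(t)\ra$ for all $e\in\mathbb Q^m$. The right-hand side is the support function of the set of cluster points. This set is compact, hence so is its convex hull, and the claim follows by separation.
\end{proof}

\section{Error Bound and Exact Penalization}\label{penalty}

Define the boxes
\begin{equation*}
\Xi(t):=\prod_{j=1}^s\big[0,\ \eta^j(t)+\chi_j(t)\big],
\end{equation*}
and let $\V$ be the set of measurable pairs $v=(u,\xi)$ with $v(t)\in U\times\Xi(t)$ a.e. It is a closed subset of $L^1$, and each $\xi^j$ vanishes a.e.\ outside $E_j$. For $v\in\V$, let $y_v$ solve the ordinary differential equation
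\begin{equation}\label{ode}
-\dot y=A\xi+g(y,u),\qquad y(0)=x_0.
\end{equation}
The {\em violation} $\Phi(y)$ of a continuous arc $y$ is the least number $r\ge0$ such that
\begin{equation}\label{Phi}
h_j\big(y(t)\big)\le r\ \text{ a.e. on }[0,T]\quad\text{and}\quad h_j\big(y(t)\big)\ge-r\ \text{ a.e. on }E_j,\qquad j=1,\ldots,s.
\end{equation}
For $\ov:=(\ou,\eta)$ we have $y_{\ov}=\ox$ and $\Phi(\ox)=0$. To compare $y_v$ with $x_u$, we replace the squared norm by a function that is flat in the direction $x^j_*$ on the slab $|\la x^j_*,z\ra|\le1$.

\begin{lemma}[\bf Lyapunov function]\label{W}
There is a convex function $W\colon\R^n\to\R$ with $W(z)\ge\|z\|^2$ that has at every $z$ a subgradient $w$ such that $\|w\|\le2\|z\|$ and, for all $j$,
\begin{equation}\label{signs}
\la x^j_*,z\ra<1\Longrightarrow\la x^j_*,w\ra\le0,\qquad\la x^j_*,z\ra>-1\Longrightarrow\la x^j_*,w\ra\ge0.
\end{equation}
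\end{lemma}

\begin{proof}[\bf Proof]
For $S\subset\{1,\ldots,s\}$, let $P_S$ be the orthogonal projection onto the span of $\{x^j_*\mid j\in S\}$, with $P_\emptyset=0$. The seminorms $\|P_{S\cup\{j\}}z\|$ and $\|P_Sz\|+|\la x^j_*,z\ra|$ have the same kernel and are therefore equivalent. So we can choose successively numbers $0=\rho_0<\rho_1<\ldots<\rho_s$ such that, whenever $j\notin S$,
\begin{equation}\label{rho}
\Big[\|P_Sz\|^2\le\rho_{|S|},\ \ |\la x^j_*,z\ra|\le1\Big]\Longrightarrow\|P_{S\cup\{j\}}z\|^2<\rho_{|S|+1}-\rho_{|S|}.
\end{equation}
Let $W:=\max_SW_S$ be the maximum of the convex functions
\begin{equation*}
W_S(z):=\rho_{|S|}+\|z-P_Sz\|^2=\|z\|^2+\rho_{|S|}-\|P_Sz\|^2.
\end{equation*}
Then $W(z)\ge W_\emptyset(z)=\|z\|^2$.

Suppose that $|\la x^j_*,z\ra|\le1$ and $W(z)=W_S(z)$. The inequality $W_S(z)\ge W_\emptyset(z)$ means that $\|P_Sz\|^2\le\rho_{|S|}$. If $j\notin S$, then \eqref{rho} gives $W_{S\cup\{j\}}(z)>\|z\|^2+\rho_{|S|}\ge W_S(z)$, which is impossible. Thus $j\in S$, and $W_S$ is constant on the line $z+\R x^j_*$. This proves that
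\begin{equation}\label{line}
|\la x^j_*,z\ra|\le1\Longrightarrow z\ \text{ minimizes $W$ on the line }\ z+\R x^j_*.
\end{equation}

Now take any $z$ and any $S$ with $W(z)=W_S(z)$. The vector $w:=\nabla W_S(z)=2(z-P_Sz)$ is a subgradient of $W$ at $z$, and $\|w\|\le2\|z\|$. If $\la x^j_*,z\ra<1$, pick $\tau>0$ with $|\la x^j_*,z+\tau x^j_*\ra|\le1$. Applying \eqref{line} at $z+\tau x^j_*$ yields $\tau\la x^j_*,w\ra\le W(z+\tau x^j_*)-W(z)\le0$. The second implication follows in the same way with $\tau<0$.
\end{proof}

\begin{theorem}[\bf error bound and exact penalty]\label{error}
With $K:=\sqrt{W(0)}\,e^{LT}$ we have
\begin{equation}\label{eb}
\|y_v-x_u\|_\infty\le K\,\Phi(y_v)\quad\text{for all }\ v=(u,\xi)\in\V.
\end{equation}
Consequently, with $M:=LK$, the pair $\ov$ minimizes
\begin{equation*}
J(v):=\ph\big(y_v(T)\big)+M\,\Phi(y_v)\quad\text{over}\quad\V_\delta:=\big\{v\in\V\;\big|\;\|v-\ov\|_{L^1}\le\delta\big\}.
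\end{equation*}
\end{theorem}

\begin{proof}[\bf Proof]
Write $y=y_v$ and $x=x_u$, fix $r>\Phi(y)$, and put $z:=(y-x)/r$. For a.e.\ $t$ there are numbers $\alpha^j\ge0$ with $\alpha^jh_j(x(t))=0$ such that, at this time,
\begin{equation*}
r\dot z=\sum_{j=1}^s(\alpha^j-\xi^j)x^j_*+g(x,u)-g(y,u).
\end{equation*}
Note that $r\la x^j_*,z\ra=h_j(y)-h_j(x)$. If $\alpha^j>0$, then $h_j(x)=0$, and \eqref{Phi} gives $\la x^j_*,z\ra<1$. If $\xi^j>0$, then $t\in E_j$, and \eqref{Phi} together with $h_j(x)\le0$ gives $\la x^j_*,z\ra>-1$. So the subgradient $w$ at $z(t)$ from Lemma~\ref{W} satisfies $(\alpha^j-\xi^j)\la x^j_*,w\ra\le0$ for every $j$.

The function $W(z(\cdot))$ is absolutely continuous, and $\tau\mapsto W(z(\tau))-\la w,z(\tau)\ra$ is minimal at $\tau=t$. Therefore
\begin{equation*}
\frac{d}{dt}W(z)=\la w,\dot z\ra\le L\|w\|\,\|z\|\le2L\,W(z)\quad\text{a.e.}
\end{equation*}
Since $z(0)=0$, we get $\|z\|^2\le W(z)\le W(0)e^{2LT}$, that is, $\|y-x\|_\infty\le Kr$. Letting $r\downarrow\Phi(y)$ proves \eqref{eb}. For $v\in\V_\delta$, it now follows from \eqref{eb} and \eqref{min} that $J(v)\ge\ph(x_u(T))\ge\ph(\ox(T))=J(\ov)$.
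\end{proof}

\section{Optimality Conditions for Nonsmooth Sweeping Processes}\label{optim}

The penalized problem no longer involves the normal cone to $C$. Its first-order conditions are our main result.

\begin{theorem}[\bf necessary conditions in normal form]\label{main}
Let $(\ox,\ou)$ be a $W^{1,2}\times L^2$-local minimizer for $(P)$, relaxed or not, under {\rm(H1)--(H3)}, and let $\eta\in L^2([0,T];\R^s_+)$ satisfy \eqref{primal} a.e. Then there are a Lipschitzian arc $p\colon[0,T]\to\R^n$, a function $\psi\in L^\infty([0,T];\R^d)$, and a measure $\gamma\in C^*([0,T];\R^s)$ that satisfy, together with the function of bounded variation
\begin{equation}\label{q}
q(t):=p(t)-\sum_{j=1}^s\gamma^j\big((t,T]\big)x^j_*,
\end{equation}
the following conditions.\\[1ex]
$\bullet$ {\sc Euler-Lagrange inclusions:} For a.e.\ $t\in[0,T]$,
\begin{equation}\label{EL}
\big(\dot p(t),-\psi(t)\big)\in\co\partial\la q(t),g\ra\big(\ox(t),\ou(t)\big)\quad\text{and}\quad\psi(t)\in\co N\big(\ou(t);U\big).
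\end{equation}
$\bullet$ {\sc Weierstrass-Pontryagin condition:} For a.e.\ $t\in[0,T]$,
\begin{equation}\label{WP}
\big\la q(t),g(\ox(t),\ou(t))\big\ra=\min_{u\in U}\big\la q(t),g(\ox(t),u)\big\ra.
\end{equation}
$\bullet$ {\sc Transversality condition:} $-p(T)\in\partial\ph(\ox(T))$.\\[1ex]
$\bullet$ {\sc Complementary slackness:} For each $j$ and a.e.\ $t\in E_j$,
\begin{equation}\label{CS}
\la x^j_*,q(t)\ra\ge0\quad\text{and}\quad\eta^j(t)\la x^j_*,q(t)\ra=0.
\end{equation}
$\bullet$ {\sc Support condition:} Each measure $\gamma^j$ is supported in $E_j$.
\end{theorem}

\begin{proof}[\bf Proof]
We smooth the penalized problem, write the maximum principle at an approximate minimizer, and pass to the limit.\\[1ex]
{\bf Step~1:} {\em Smoothing.} Let $g_k$ be the convolution of $g$ with a smooth probability density supported in $k^{-1}\B$. It is smooth, compactly supported, and $L$-Lipschitzian, and $\|g_k-g\|_\infty\le L/k$. Let $y^k_v$ solve \eqref{ode} with $g_k$ in place of $g$. By Gronwall's lemma, there is a constant $\kappa$ such that
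\begin{equation}\label{gron}
\|y^k_v-y_v\|_\infty\le\kappa/k\quad\text{and}\quad\|y^k_v-y^k_{v'}\|_\infty\le\kappa\|v-v'\|_{L^1}\quad\text{for all $k$ and }\ v,v'\in\V.
\end{equation}
Define $\ph_k(x):=\min_b\{\ph(b)+k\|x-b\|^2\}$ and
\begin{equation*}
\Phi_k(y):=\frac1k\log Z_k(y),\qquad Z_k(y):=1+\sum_{j=1}^s\int_0^T\Big(e^{kh_j(y(t))}+\chi_j(t)e^{-kh_j(y(t))}\Big)dt.
\end{equation*}
The function $\ph_k$ is $L$-Lipschitzian, and $0\le\ph-\ph_k\le L^2/(4k)$. We have $\Phi_k(y)\to\Phi(y)$ for each continuous $y$, because $L^k$ norms on a finite measure space tend to the $L^\infty$ norm. All the $\Phi_k$ have the Lipschitz constant $\max_j\|x^j_*\|$ in the uniform norm. Hence they converge uniformly on the set $\{y_v\mid v\in\V\}$, which is relatively compact by the Arzel\`a-Ascoli theorem. It follows that the continuous functionals
\begin{equation*}
J_k(v):=\ph_k\big(y^k_v(T)\big)+M\,\Phi_k(y^k_v)
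\end{equation*}
converge to $J$ uniformly on $\V$.

By Theorem~\ref{error}, there are positive numbers $\e_k\to0$ with $J_k(\ov)\le\inf_{\V_\delta}J_k+\e_k^2$. Ekeland's principle provides $v_k=(u_k,\xi_k)\in\V_\delta$ with $\|v_k-\ov\|_{L^1}\le\e_k$ and
\begin{equation}\label{ekeland}
J_k(v)-J_k(v_k)+\e_k\|v-v_k\|_{L^1}\ge0\quad\text{for all }\ v\in\V_\delta.
\end{equation}
Along a subsequence, $\e_k<\delta$ and $v_k\to\ov$ a.e. By \eqref{gron}, the arcs $y_k:=y^k_{v_k}$ tend to $\ox$ uniformly.\\[1ex]
{\bf Step~2:} {\em Maximum principle for the smoothed problem.} Let $b_k$ attain the minimum that defines $\ph_k(y_k(T))$. By (G2),
\begin{equation}\label{theta}
\vartheta_k:=2k\big(y_k(T)-b_k\big)\in\partial\ph(b_k).
\end{equation}
Thus $\|\vartheta_k\|\le L$ and $b_k\to\ox(T)$. The choice $b=b_k$ in the definition of $\ph_k$ also gives
\begin{equation*}
\ph_k\big(y_k(T)+e\big)\le\ph_k\big(y_k(T)\big)+\la\vartheta_k,e\ra+k\|e\|^2\quad\text{for all }\ e\in\R^n.
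\end{equation*}
The functional $M\Phi_k$ is smooth, and its derivative at $y_k$ is $z\mapsto\int_0^T\la A\gamma_k,z\ra\,dt$, where
\begin{equation}\label{gamma}
\gamma^j_k:=M\,\frac{e^{kh_j(y_k)}-\chi_je^{-kh_j(y_k)}}{Z_k(y_k)},\quad\text{so that}\quad\sum_{j=1}^s\|\gamma^j_k\|_{L^1}\le M.
\end{equation}
Let $q_k$ solve the linear equation
\begin{equation}\label{adj}
\dot q_k=\nabla_xg_k(y_k,u_k)^*q_k+A\gamma_k,\qquad q_k(T)=-\vartheta_k,
\end{equation}
and put $H_k(t,u,\xi):=\la q_k(t),A\xi+g_k(y_k(t),u)\ra$.

Keep $k$ fixed. For $v=(u,\xi)\in\V$, set $\Delta:=\|v-v_k\|_{L^1}$ and $z:=y^k_v-y_k$. Then $\|z\|_\infty\le\kappa\Delta$ and
\begin{equation*}
-\dot z=\nabla_xg_k(y_k,u_k)z+A(\xi-\xi_k)+g_k(y_k,u)-g_k(y_k,u_k)+O\big(\|z\|^2+\|z\|\,\|u-u_k\|\big),
\end{equation*}
where the last term has $L^1$ norm $O(\Delta^2)$. Expanding the cost and then integrating $\frac{d}{dt}\la q_k,z\ra$ over $[0,T]$, we obtain
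\begin{equation}\label{expand}
\begin{aligned}
J_k(v)-J_k(v_k)&\le\la\vartheta_k,z(T)\ra+\int_0^T\la A\gamma_k,z\ra\,dt+O(\Delta^2)\\
&=\int_0^T\big[H_k(t,v(t))-H_k(t,v_k(t))\big]dt+O(\Delta^2).
\end{aligned}
\end{equation}
Given $v\in\V$, apply \eqref{ekeland} and \eqref{expand} to the pair that equals $v$ on $[t,t+\sigma]$ and $v_k$ elsewhere. It belongs to $\V_\delta$ for small $\sigma>0$. Dividing by $\sigma$ and letting $\sigma\downarrow0$ at Lebesgue points gives
\begin{equation*}
H_k(t,v(t))+\e_k\|v(t)-v_k(t)\|\ge H_k(t,v_k(t))\quad\text{a.e.}
\end{equation*}
Use this for the countably many $v\in\V$ in which $u$ is a constant from a countable dense subset of $U$ and each $\xi^j$ is a rational multiple of $\eta^j+\chi_j$. We conclude that, for a.e.\ $t$,
\begin{equation}\label{point}
v_k(t)\ \text{ minimizes }\ H_k(t,\cdot)+\e_k\|\cdot-v_k(t)\|\ \text{ over }\ U\times\Xi(t).
\end{equation}
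Applying (G2) in the variable $u$ yields
\begin{equation}\label{psi}
\psi_k(t):=-\nabla_ug_k\big(y_k(t),u_k(t)\big)^*q_k(t)\in N\big(u_k(t);U\big)+\e_k\B\quad\text{a.e.}
\end{equation}
{\bf Step~3:} {\em Convergence of the multipliers.} By \eqref{theta}--\eqref{adj} and Gronwall's lemma, the $q_k$ are uniformly bounded. Put $p_k(t):=q_k(t)+\int_t^TA\gamma_k\,d\tau$. Then $p_k(T)=-\vartheta_k$, and the functions
\begin{equation}\label{ELk}
(\dot p_k,-\psi_k)=\nabla g_k(y_k,u_k)^*q_k
\end{equation}
are uniformly bounded. Along a subsequence, $p_k$ converges uniformly to a Lipschitzian arc $p$, and $(\dot p_k,\psi_k)$ converges weakly in $L^2$ to $(\dot p,\psi)$ with $\psi\in L^\infty$. By \eqref{gamma}, we may also assume that the positive and negative parts of the measures $\gamma^j_k\,dt$ converge weak$^*$ to measures $\mu^j_+$ and $\mu^j_-$. Set $\gamma^j:=\mu^j_+-\mu^j_-$ and define $q$ by \eqref{q}. Then $q_k(t)\to q(t)$ at each $t$ that is not one of the countably many atoms of the measures $\mu^j_\pm$.

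The transversality condition follows from \eqref{theta} and (G1). On a compact subset of $[0,T]\setminus E_j$ we have $h_j(y_k)\le-c$ for some $c>0$ and all large $k$. Since $Z_k\ge1$, this gives $0\le\gamma^j_k\le Me^{-ck}$ there, which proves the support condition.\\[1ex]
{\bf Step~4:} {\em Verification of the pointwise conditions.} For a.e.\ $t$ we have $q_k(t)\to q(t)$ and $v_k(t)\to\ov(t)$, and \eqref{point}--\eqref{ELk} hold for all $k$. Fix such a time $t$. The limit in \eqref{point} shows that $(\ou(t),\eta(t))$ minimizes
\begin{equation*}
(u,\xi)\mapsto\big\la q(t),g(\ox(t),u)\big\ra+\sum_{j=1}^s\xi^j\la x^j_*,q(t)\ra\quad\text{over }\ U\times\Xi(t).
\end{equation*}
Minimality in $u$ is \eqref{WP}. For $t\in E_j$, minimality in $\xi^j\in[0,\eta^j(t)+1]$ is \eqref{CS}.

By \eqref{psi} and (G1), all cluster points of $\psi_k(t)$ lie in $N(\ou(t);U)$. The vector \eqref{ELk} differs by $o(1)$ from $\nabla g_k(y_k(t),u_k(t))^*q(t)$. The latter is an average of gradients of the Lipschitzian function $\la q(t),g\ra$ over a ball that shrinks to the point $(\ox(t),\ou(t))$. By (G3), these gradients eventually lie in any given closed convex neighborhood of $\co\partial\la q(t),g\ra(\ox(t),\ou(t))$, and so do their averages. Hence this compact set contains all cluster points of $(\dot p_k(t),-\psi_k(t))$. Lemma~\ref{cluster} now gives both inclusions in \eqref{EL}.
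\end{proof}

It remains to read off \cite[Theorem~6.1]{mn}. The corollary below contains all of its assertions, with two corrections. Uniqueness of $\eta(t)$ is claimed under linear independence instead of PLICQ, and the tangent set in the local maximization condition is translated to $\ou(t)$. The additional provisos under which \cite{mn} states its slackness and nontriviality conditions are not needed.

\begin{corollary}[\bf the Mordukhovich-Nguyen conditions]\label{MN}
Let $(\ox,\ou)$ be a relaxed $W^{1,2}\times L^2$-local minimizer for $(P)$ under {\rm(H1)--(H3)}. Then there are $\lambda\ge0$, $p\in W^{1,2}$, $q\in BV$, $\psi\in L^2$, $\gamma\in C^*([0,T];\R^s)$, and a square integrable function $\eta\colon[0,T]\to\R^s_+$ with the following properties.\\[1ex]
$\bullet$ {\sc Primal arc representation:} Relation \eqref{primal} holds a.e., and it determines $\eta(t)$ uniquely when the vectors $\{x^j_*\mid j\in I(\ox(t))\}$ are linearly independent. If $\ou$ is right continuous, then \eqref{primal} holds at every $t<T$ with the right derivative of $\ox$. At $t=T$ it serves as the definition of $\dot{\ox}(T)$.\\[1ex]
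$\bullet$ {\sc Euler-Lagrange inclusions:} Relations \eqref{q} and \eqref{EL} hold. The left continuous representative of $q$ satisfies \eqref{q} outside a countable set.\\[1ex]
$\bullet$ {\sc Maximization conditions:} For a.e.\ $t$ at which $N(\ou(t);U)$ is the polar of a tangent set $\mathcal T(t)\ni0$,
\begin{equation}\label{tan}
\la\psi(t),\ou(t)\ra=\max_{u\in\ou(t)+\mathcal T(t)}\la\psi(t),u\ra.
\end{equation}
If $U$ is convex, then $\la\psi(t),\ou(t)\ra=\max_{u\in U}\la\psi(t),u\ra$ a.e.\\[1ex]
$\bullet$ {\sc Transversality conditions:} $-p(T)-A\eta(T)\in\lambda\partial\ph(\ox(T))$ and $A\eta(T)\in N(\ox(T);C)$.\\[1ex]
$\bullet$ {\sc Complementary slackness:} For all $j$ and a.e.\ $t$,
\begin{equation*}
\la x^j_*,\ox(t)\ra<c_j\Longrightarrow\eta^j(t)=0\quad\text{and}\quad\eta^j(t)>0\Longrightarrow\la x^j_*,q(t)\ra=0.
\end{equation*}
The first implication also holds at $t=T$.\\[1ex]
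$\bullet$ {\sc Measure nonatomicity:} If $I(\ox(t))=\emptyset$, then $\gamma$ vanishes on all Borel subsets of a neighborhood of $t$.\\[1ex]
$\bullet$ {\sc Nontriviality:} Each of $(\lambda,p,\|\gamma\|)$, $(\lambda,p,q)$, and $(\lambda,p)$ is nonzero.
\end{corollary}

\begin{proof}[\bf Proof]
Take $\eta$ from Section~\ref{assump} with $\eta(T):=0$, the multipliers of Theorem~\ref{main}, and $\lambda:=1$. In both maximization conditions the cone $N(\ou(t);U)$ is convex. It therefore contains $\psi(t)$ by \eqref{EL}, and this is what the conditions say. Nonatomicity follows from the support condition, since the sets $E_j$ are closed. Everything else is immediate except the assertion on right derivatives. That fact is classical \cite{br}, and we include its proof.

Let $f:=g(\ox,\ou)$ be right continuous at $t<T$. Let $\zeta$ be the projection of $-f(t)$ onto $N(\ox(t);C)$, and put $e:=-f(t)-\zeta$. Then $\la\zeta,e\ra=0$ and $\la x^j_*,e\ra\le0$ for $j\in I(\ox(t))$. Hence, for $\tau\ge t$ close to $t$, the arc $y(\tau):=\ox(t)+(\tau-t)e$ lies in $C$ and satisfies $-\dot y-f(t)=\zeta\in N(y(\tau);C)$. Monotonicity of the normal cone gives
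\begin{equation*}
\|\ox(\tau)-y(\tau)\|\le\int_t^\tau\|f(\sigma)-f(t)\|\,d\sigma=o(\tau-t).
\end{equation*}
So the right derivative of $\ox$ at $t$ equals $e$. After a change of $\eta$ on a null set, \eqref{primal} thus holds at every $t<T$.
\end{proof}

\section{Examples}\label{examples}

The two examples below satisfy all the assumptions of \cite{mn}. They show that neither correction in Corollary~\ref{MN} can be omitted.

\begin{example}[\bf PLICQ does not make $\eta$ unique]
In $\R^3$, let $x^1_*,\ldots,x^4_*$ be the vectors $(1,0,-1)$, $(-1,0,-1)$, $(0,1,-1)$, $(0,-1,-1)$, and let all $c_j$ be zero. The last coordinates show that PLICQ holds. Take $x_0=0$, $U=\{0\}$, $\ph\equiv0$, and $g\equiv(0,0,2)$. The only trajectory is $\ox\equiv0$, so it is optimal. Both $\eta\equiv(1,1,0,0)$ and $\eta\equiv(0,0,1,1)$ satisfy \eqref{primal}.
\end{example}

\begin{example}[\bf the tangent set has to be translated]
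In \cite{mn}, the maximum in \eqref{tan} is taken over $\mathcal T(t)$ itself. Let $C=\{x\in\R^2\mid x_2\le1\}$, $x_0=0$, $U=[1,2]$, $g(x,u)=(u,0)$, and $\ph(x)=-x_1$. The cost equals $\int_0^Tu\,dt$, so $\ou\equiv1$ is optimal, also in the relaxed sense, and $\ox$ stays in the interior of $C$. The Euler-Lagrange and transversality conditions force $p\equiv(\lambda,0)$ and $\psi=-\lambda$ a.e. The enhanced nontriviality condition $(\lambda,p)\ne0$ of \cite{mn} then gives $\lambda>0$. The cone $N(1;U)$ is the polar of the tangent cone $\mathcal T=[0,\infty)$, but
\begin{equation*}
\psi(t)\ou(t)=-\lambda<0=\max_{u\in\mathcal T}\psi(t)u.
\end{equation*}
Hence no multipliers satisfy the untranslated condition together with the other ones.
\end{example}

\end{document}
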